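# The Complexity of Parameterized Verification of Local, Bulk-Free Data-Aware BPMN with Set Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvanese, Ghilardi, Gianola, Montali and Rivkin proved that backward reachability decides safety of data-aware BPMN processes (DABs) that have an acyclic catalog and are local, in the sense that neither updates nor properties join two stored tuples. Their theorem needs the repository to be a multiset. We determine the cost of making it a set, for local DABs without bulk (conditional) updates. Their procedure may then diverge. Safety remains decidable, but its complexity rises from elementary to Ackermann-complete. More precisely, it is $\mathbf F_{k+1}$-complete when each tuple and each case gives access to at most $k\ge2$ values of infinite types, and hence Tower-complete for $k=2$. The lower bounds need one case, no catalog, and no test on values of an infinite type. The upper bounds allow arbitrary keys, any acyclic catalog, and unboundedly many cases that do not use their identifiers.

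## 1 Introduction

Parameterized verification of a data-aware process asks whether the process is correct for every content of its read-only database, with no bound on the number of tuples that it stores. A standard way to obtain decidability is *locality*: the process may retrieve a stored tuple, but may not compare it with another one. This idea underlies the results on hierarchical artifact systems [5,10] and on local array-based artifact systems [3]. Calvanese et al. [1,2] carried it over to data-aware BPMN (DAB), and proved that SMT-based backward reachability terminates on local DABs [1, Theorems 4 and 5].

DABs come with two semantics for insertion. Multiset insertion always adds a tuple, whereas set insertion enforces a key. The soundness and completeness results of [1] cover both. Its termination results for unbounded repositories cover only multisets, because the encoding of set insertion is not strongly local. A related restriction appears in the model behind the VERIFAS verifier [10]. There, relations are sets and verification is in ExpSpace, but a task must forget its non-input variables whenever it inserts a tuple.

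In this work, we show how far these results can be extended to set insertion. We consider local DABs that are *bulk-free*, i.e., have no conditional updates. We first give such a DAB on which the procedure of [1] diverges. We then prove that no other procedure can run in primitive recursive time, although the same problem is elementary for multisets. Finally, we prove matching upper bounds. The complexity is governed by the *width* $k$ of the data schema, which is essentially its arity: safety is $\mathbf F_{k+1}$-complete for each $k\ge 2$, and Ackermann-complete in general.

The closest lower bounds concern coverability in extensions of Petri nets. They rely on resets [15] or on equality tests between the data of different tokens [8,9], and neither is available here. Our construction follows Lipton's method of building large counters from smaller ones [11], which was applied to nets with data in [8]. The term *amplifier* and the use of counters with zero and maximum tests are adapted from [4]. The new ingredient is an addressing scheme that relies only on the elimination of duplicates, and that can be nested once per attribute. Our upper bound follows Rackoff's induction [13], with sunflowers [6] in the role of large counters. It compares snapshots by a variant of the homomorphic image order studied in [7].

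Section 2 recalls the model and Section 3 states the results. Full proofs are in the appendices.

## 2 Data-aware BPMN

We recall the part of [1] that we need. The translation given there turns the block-structured process into finitely many guarded rules over a finite control state, and we work with these rules.

### 2.1 The Data Schema

**Catalog.** There are finite types, whose elements are all constants, and infinite types. The latter are the infinite primitive types and the id types of the catalog relations. Every type has a constant `undef`. Each non-key attribute of a catalog relation is viewed as a unary function $f$ on its id type, with $f(x)=\mathtt{undef}$ iff $x=\mathtt{undef}$. The catalog is *acyclic* if these functions form no cycle among the types.

**Repository and cases.** Each repository relation has a subset of its attributes as its *key*. The *default key* consists of all attributes. A *case record* consists of a case identifier, which is its key, a control state, and the values of the case variables $\vec x$. A *record* is a repository tuple or a case record. A *snapshot* is a finite set of records that satisfies the keys.

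**Definition 1.** A *path* of a repository relation, or of the case record, is one of its attributes followed by a possibly empty sequence of catalog functions. A DAB has *width* $k$ if every repository relation, and the case record, has at most $k$ paths that end in an infinite type.

With an empty catalog, the width simply bounds the number of attributes of infinite type.

### 2.2 Tasks and Their Impact on Data

A rule is fired by one case and changes its control state. Below, $\varphi,\chi,\xi$ are quantifier-free formulae over the catalog, and $\vec z,\vec z'$ are disjoint tuples of variables whose values are chosen nondeterministically.

**Definition 2.** A DAB is *local and bulk-free* if its catalog is acyclic, its tasks are atomic, it is either case-bounded or never mentions the case identifier **self**, and each rule has one of the following forms.

- **(Insert)** If $\varphi(\vec x,\vec z)$ holds, optionally insert one tuple and optionally update some case variables, using values among $\vec x$, $\vec z$ and the constants.
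- **(Retrieve)** If $\chi(\vec x,\vec z')\wedge R(\vec y)\wedge\xi(\vec y,\vec z)$ holds for a repository relation $R$, optionally delete $R(\vec y)$, and overwrite all case variables with values among $\vec y$, $\vec z$ and the constants.

These are the update conditions of [1, Theorems 4 and 5], without conditional updates. We read them as the termination proof of [1] does: the deleted tuple is the retrieved one, and no value passes from $\chi$ to the effect. Our upper bounds depend on this reading. Our lower bounds also hold under any more liberal one.

Under *set insertion*, inserting $\vec u$ into $R$ replaces the tuple of $R$ that agrees with $\vec u$ on the key, if there is one. Under *multiset insertion*, repository relations are multisets without keys, and $\vec u$ is always added.

**Example 1.** A hiring process retrieves two applications, one after the other, and inserts the applicant of each into an initially empty relation *Shortlist*. It then deletes two tuples from *Shortlist*. With multiset insertion this always succeeds. With set insertion it succeeds iff the two applicants differ, although no guard has compared them.

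### 2.3 Execution Semantics

The repository is initially empty, and each step fires a rule or creates a case. If the DAB is case-bounded, the bound is part of the input and the identifiers form a finite type. We then keep all cases in the snapshot from the start, in a control state "not yet created" that properties ignore. Otherwise, the identifiers have an infinite type that is used nowhere else, and creation adds a case record with an unused identifier.

## 3 Parameterized Verification of Safety Properties

### 3.1 The Verification Problem

A *separated property* is a conjunction of conditions on pairwise distinct cases. Each condition is a disjunction of formulae $\chi(\vec x,\vec z')\wedge R(\vec y)\wedge\xi(\vec y,\vec z)$. The atom $R(\vec y)$ is optional, and $\vec y,\vec z,\vec z'$ are existentially quantified within each disjunct. A DAB is *unsafe* if, for some finite catalog instance, some run reaches a snapshot that satisfies the property. Throughout, *safety* refers to separated properties.

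We use the classes $\mathbf F_\alpha$ of Schmitz [14], with the reductions defined there. Let
$$F_0(x)=x+1,\qquad F_{k+1}(x)=F_k^{x+1}(x),\qquad F_\omega(x)=F_{x+1}(x).$$
For $k\ge3$, the class $\mathbf F_k$ consists of the problems decidable in time $F_k(p(n))$, where $p$ is computable in time bounded by a fixed iterate of $F_{k-1}$. The class $\mathbf F_\omega$ is defined likewise, with $p$ primitive recursive. Thus $\mathbf F_3$ is Tower and $\mathbf F_\omega$ is Ackermann.

We need three facts from [14, Sections 4 and 5]. These classes form a strict hierarchy. They are unaffected by nondeterminism, by an elementary overhead, and by the cost of computing the time bound. They also stay the same if $F_\alpha$ is replaced by $A_\alpha$, where
$$A_2(x)=2^x,\qquad A_{k+1}(x)=A_k^x(1),\qquad A_\omega(x)=A_{x+1}(x).$$

Our point of comparison is the following consequence of the counter abstraction of [5,10] (see Appendix C.4).

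**Proposition 1.** *Safety of local, bulk-free DABs with multiset insertion is decidable in elementary time.*

### 3.2 Non-Termination Result

Let $\mathsf{BackReach}$ be the procedure specified in [1]: the translation into an array-based system, followed by backward search. The multiset assumption cannot be removed from its termination theorems.

**Theorem 1.** *There are a single-case, local, bulk-free DAB with set insertion, of width 2 and with an empty catalog, and a separated property, on which $\mathsf{BackReach}$ does not terminate.*

The reason is that inserting a duplicate frees an array entry. In a nearly full array, this acts as an equality test (Appendix A).

### 3.3 Hardness Results

Theorem 1 depends on one encoding. The next result applies to every verification method.

**Theorem 2.** *For every $k\ge2$, safety of local, bulk-free DABs of width $k$ with set insertion is $\mathbf F_{k+1}$-hard. For unrestricted width it is $\mathbf F_\omega$-hard. Both statements hold with one case, an empty catalog, default keys, rules that test only values of finite types, and the property "the case completes".*

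Example 1 extends to a test that $B$ values are pairwise distinct, provided that the process can already count to $B$. We use this test to address $B+1$ independent copies of a schema through one extra attribute. If each copy turns counters with bound $b$ into a counter with bound $f(b)$, then the copies together can iterate $f$. Each attribute therefore gains one level of the hierarchy (Appendix B).

**Remark 1.** The construction uses only retrievals that overwrite all variables and insertions that keep them. It therefore also applies to the model of [10], if a service that inserts a tuple is allowed to keep the values of the variables. This one change takes verification from ExpSpace to Ackermann-hard, already for a single task and an invariant.

### 3.4 Membership Results

**Theorem 3.** *There is an elementary function $e$ such that the following holds for every $k\geq 2$. If a local, bulk-free DAB of width $k$ with set insertion is unsafe, then a run of length at most $F_{k+1}(e(N))$ witnesses this, where $N$ is the size of the DAB and the property. Hence safety is in $\mathbf F_{k+1}$ for fixed $k$, and in $\mathbf F_\omega$ in general.*

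The proof treats a large family of tuples that differ only in private values as inexhaustible, and argues by induction on the numbers of such families (Appendix C).

**Corollary 1.** *Safety of local, bulk-free DABs with set insertion is Ackermann-complete, and it is $\mathbf F_{k+1}$-complete for each width $k\ge2$. Within local, bulk-free DABs, there is no primitive recursive reduction of safety under set insertion to safety under multiset insertion.*

## 4 Conclusion

We have determined the complexity of safety for local, bulk-free DABs with set insertion, at every width $k\ge2$. On this class, the decidability results of [1] extend to sets, but the termination of $\mathsf{BackReach}$ does not. The hardness comes from copying one value into several tuples of duplicate-free relations. Conditional updates are outside the scope of our upper bound, since they can remove a large family of tuples in one step. From the practical point of view, it would be useful to turn Appendix C into a symbolic procedure, and to find limits on copying that are milder than those of [10] and still give elementary complexity.

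## A Proof of the Non-Termination Result

The repository has a binary relation $E$ and a unary relation $S$, both with default keys. The process repeats the following four tasks, in which retrieved values must differ from `undef`.

1. Delete a tuple from $E$ and load it into the case variables $x,y$.
2. Insert $x$ into $S$.
3. Insert $y$ into $S$.
4. Delete a tuple from $S$ and set $x,y$ to `undef`.

The property says that $S$ contains the constant `goal`. The DAB is safe, because $E$ is always empty. So $\mathsf{BackReach}$ can stop only by finding that some iterated preimage of the property is included in the union of the earlier ones.

In the translation of [1], a set insertion requires an array entry that holds `undef`. It writes the tuple there, and resets to `undef` all other entries that hold the same tuple. The inclusion test ranges over all interpretations of the index sorts, including finite ones.

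Let $c_0,\dots,c_n$ be distinct defined values of an infinite domain, with $c_n=\mathtt{goal}$. Consider the state at the start of the loop in which $E$ holds the pairs $(c_i,c_{i+1})$ for $i<n$, and the array of $S$ has exactly two entries, holding $c_0$ and `undef`.

Suppose that a round starts with $S=\{c_i\}$. If $x\ne c_i$, then task 2 fills the array without inserting `goal`, and task 3 is blocked. If $x=c_i$, then task 2 leaves one entry free, task 3 gives $S=\{c_i,c_{i+1}\}$, and task 4 leaves either value. So the property is reachable from this state, but not before round $n$.

Hence, for every $\ell$, some state reaches the property in $\ell$ steps and no fewer. This state belongs to the $\ell$-th preimage and to no earlier one. The inclusion test therefore always fails, which proves Theorem 1. ∎

## B Proof of the Hardness Results

### B.1 Programs and Amplifiers

All relations in this appendix are sets of tuples over one infinite type. A *move* optionally *takes* (chooses and deletes) one tuple from a given relation, and then *puts* finitely many tuples into given relations. Each entry of a tuple that is put is either an entry of the taken tuple or $*$. Each occurrence of $*$ stands for a value never used before. Taking from an empty relation blocks.

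A *program* is a finite graph with an entry and an exit, whose edges carry moves or counter instructions. It is run with a *bound* $B\ge1$, and its counters range over $\{0,\dots,B\}$. The counter instructions are increment, decrement, test for $0$ and test for $B$. An instruction blocks if its test fails or if it would leave the range. An execution is *complete* if it reaches the exit. The *width* of a program is the largest arity of its relations. With auxiliary counters, a program can copy and compare counters, and can repeat a block exactly as many times as a counter indicates.

**Definition 3.** An *$f$-amplifier* consists of five programs Init, Inc, Dec, Zero and Max, over common relations and counters, with the following property for every bound $B\ge1$. Start from empty relations and zero counters. Then Init followed by a sequence $w$ of the other four programs has a complete execution iff the corresponding sequence of instructions is executable on a counter with bound $f(B)$ and initial value $0$.

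In any program, we may replace each counter by a private copy of an $f$-amplifier, running the copies of Init first. The copies share no relations or counters with each other or with the program. So the result, with bound $B$, has the same complete executions as the original with bound $f(B)$, once the steps inside the copies are hidden.

In particular, substituting an $f$-amplifier $\mathcal A$ into itself repeatedly gives an $f^n$-amplifier $\mathcal A^n$ of the same width. It can be constructed in time $2^{O(|\mathcal A|n)}$. Its relations are partitioned into copies of the relations of $\mathcal A$, and *each of its moves is a move of $\mathcal A$ applied within one copy*.

### B.2 Addressing by Duplicate Elimination

**Lemma 1.** *Let $\Sigma$ be a finite set of relations of arity at most $k$, where $k\ge1$, and fix finitely many moves $\mu$ over $\Sigma$. One can construct in polynomial time programs $\mathrm{Setup}$ and $\mathrm{Do}_\mu$ of width at most $k+1$, with a distinguished counter $i$, such that the following holds for every bound $B$.*

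1. *$\mathrm{Setup}$ creates a representation of $B+1$ empty copies of $\Sigma$, numbered $0,\dots,B$.*
2. *Afterwards, the complete executions of $\mathrm{Do}_\mu$ with $i=j$ have exactly the effects that $\mu$ can have on copy $j$. They change neither the other copies nor $i$.*

*Proof.* Copy $j$ gets a label $a_j$. For $R\in\Sigma$, a tuple $\vec y$ in copy $j$ of $R$ is stored as $(a_j,\vec y)$ in a relation $\hat R$. We also use unary relations $\mathit{Lab},\mathit{Cur},X,Y$ and binary relations $S,\bar S,W$.

Setup does the following for $j=0,\dots,B$. It puts $*$ into $\mathit{Cur}$; this value is $a_j$. Using moves that take $a_j$ from $\mathit{Cur}$ and put it back, it puts $a_j$ into $\mathit{Lab}$, puts $j$ tuples $(a_j,*)$ into $S$, and puts $B-j$ tuples $(a_j,*)$ into $\bar S$. It then takes $a_j$ from $\mathit{Cur}$.

The *multiplicity* of a label in $T\in\{S,\bar S\}$ is the number of tuples of $T$ that start with it. In either relation, each of $0,\dots,B$ is the multiplicity of exactly one label. For $0\le l\le B$, let $\mathrm{Test}(T,l)$ be the following program, in which brackets delimit moves.

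```
for t = 1, ..., B:
    repeat B-t+1 times: [take (y,z) from T; put (y,z) into W; put y into X]
    if t = l+1:         [take y from Y; put y into Y; put y into X]
                        [take from X]
    repeat B-t+1 times: [take from X]
for t = 1, ..., B:
    repeat B-t+1 times: [take (y,z) from W; put (y,z) into T]
```

Suppose that $X$ and $W$ are empty and that $Y=\{a\}$ for a label $a$. We claim that $\mathrm{Test}(T,l)$ has a complete execution iff $a$ has multiplicity at most $l$ in $T$, and that every complete execution restores all relations.

We show by induction that, at the start of round $t$ of the first loop, $X$ is empty and the label of multiplicity $p$ has $\max(p-t+1,0)$ tuples left in $T$. Thus exactly $B-t+1$ labels are left in $T$, namely those of multiplicity at least $t$. The round performs some number of puts into $X$, followed by equally many takes. Since $X$ is a set, it completes iff the values put are pairwise distinct, and then $X$ is empty again. Distinctness means that the round takes exactly one tuple of each remaining label, which maintains the invariant. For $t=l+1$ it also means that $a$ is not a remaining label, i.e., that its multiplicity is at most $l$. If $l=B$, there is no such round and the condition on $a$ holds trivially. The second loop returns all tuples of $W$ to $T$. This proves the claim.

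The program $\mathrm{Do}_\mu$ starts with one move. If $\mu$ takes $\vec y$ from $R$, this move takes some $(a,\vec y)$ from $\hat R$. If $\mu$ takes nothing, it takes some $a$ from $\mathit{Lab}$ and puts it back. Whenever $\mu$ puts $\vec u$ into $R'$, it puts $(a,\vec u)$ into $\hat R'$. It also puts $a$ into $Y$.

Then $\mathrm{Do}_\mu$ runs $\mathrm{Test}(S,j)$ and $\mathrm{Test}(\bar S,B-j)$, where $j$ is the value of $i$, and takes $a$ from $Y$. If $a=a_p$, the two tests can be completed iff $p\le j$ and $B-p\le B-j$, that is, iff $p=j$. ∎

### B.3 Amplifiers for the Ackermann Hierarchy

**Lemma 2.** *There is an $A_2$-amplifier $\mathcal A_2$ of width 2.*

*Proof.* Apply Lemma 1 to two unary relations $P,Q$, with the moves "put $*$" and "take" on each. Let $p_j,q_j$ be their sizes in copy $j$. We represent the counter value $v$ by
$$\sum_{j=0}^B2^jp_j=v,\qquad \sum_{j=0}^B2^jq_j=2^B-v .$$
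Init runs Setup and increments $q_B$.

An *exchange* trades two elements of $P$ in a copy $j<B$ for one in copy $j+1$, or conversely, or does the same for $Q$. Exchanges preserve both sums, and connect any two distributions with the same sums. Each of the other four programs starts with an arbitrary sequence of exchanges. Then Inc decrements $q_0$ and increments $p_0$, and Dec does the opposite. Zero decrements and increments $q_B$, and Max decrements and increments $p_B$. These programs can be completed exactly when $v<2^B$, $v>0$, $v=0$ and $v=2^B$, respectively. ∎

**Lemma 3.** *Let $k\ge2$. From an $A_k$-amplifier $\mathcal A$ of width $k$, one can construct an $A_{k+1}$-amplifier of width $k+1$, in time elementary in $|\mathcal A|$.*

*Proof.* For every $B\geq 1$, the amplifier $\mathcal A^B$ run with bound $1$ implements a counter with bound $A_k^B(1)=A_{k+1}(B)$. Its text depends on $B$, so we generate and interpret it at run time.

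Consider a nondeterministic Turing machine that, given $\mathcal A$ and $B$, writes down $\mathcal A^B$ and numbers the copies of the relations of $\mathcal A$ in it. On request, it follows one of the five programs of $\mathcal A^B$ from entry to exit, keeping their one-bit counters on its tape. When it meets a move $\mu$ of $\mathcal A$ applied in copy $j$, it outputs $j$ and passes through a state reserved for $\mu$. It uses space $2^{O(|\mathcal A|B)}$.

By the standard simulation [12], this machine becomes a counter program whose counters stay below $2^{2^{c|\mathcal A|B}}$, for an absolute constant $c$. Since $A_2(x)\ge2x$, we can choose $d=O(|\mathcal A|)$ such that $B'=A_2^d(B)$ exceeds both this number and the number of copies, for all $B\ge1$.

We now define five programs that are to be run with bound $B'$. They use Lemma 1 for the relations and moves of $\mathcal A$. Init obtains $B'$ by the maximum test and computes $B$ by taking $d$ logarithms. It then runs Setup, lets the machine write down $\mathcal A^B$, and requests the Init of $\mathcal A^B$. Each of the other four programs requests its namesake. Whenever the machine announces $\mu$ and $j$, the program sets $i$ to $j$ and runs $\mathrm{Do}_\mu$.

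The text of these programs does not depend on $B$. By Lemma 1, their complete executions with bound $B'$ correspond to those of $\mathcal A^B$ with bound $1$. Finally, we replace each of their counters by a copy of $\mathcal A_2^d$, which turns the bound $B$ into $B'$. The result is an $A_{k+1}$-amplifier of width $k+1$. ∎

We thus have, for every $k\ge2$, an $A_k$-amplifier $\mathcal A_k$ of width $k$. The map $k\mapsto\mathcal A_k$ is primitive recursive.

### B.4 Translation into DABs

*Proof of Theorem 2.* Fix $k\ge2$ and a problem in $\mathbf F_{k+1}$. By Section 3.1, it is decided by a Minsky machine whose counters stay below $A_{k+1}(n)$, where $n\ge1$ can be computed from the input by an admissible reduction. We hard-wire the input and view the machine as a program whose exit is the accepting state.

Replace each counter by a copy of $\mathcal A_k^n$, and run the result with bound $1$. This provides the bound $A_k^n(1)=A_{k+1}(n)$. Then replace each one-bit counter by two unary relations that together hold a single tuple, whose location gives the bit. We obtain a program of width $k$ without counters, which has a complete execution iff the machine accepts. Its construction takes time elementary in $n$ and the input size.

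For a problem in $\mathbf F_\omega$, the counters stay below $A_{n+1}(n)$, where $n\ge2$ is primitive recursive in the input size. We then use the same construction with $k=n$.

The DAB has $k$ case variables of the infinite type and a program counter of finite type. After setting the program counter to the entry, its process loops over a deferred choice until the exit is reached. The choice has one sequence of atomic tasks for each edge of the program. The first task tests the program counter. A take is a (Retrieve) rule that deletes a tuple, loads it, and sets the remaining variables to constants. Each put is an (Insert) rule that keeps the case variables, with an unconstrained variable for each $*$. The last task sets the program counter. This DAB satisfies all restrictions in the theorem.

The DAB may choose old values for $*$, and it remains to show that this does not help. Given an execution with arbitrary choices, we build one with new values along the same edges. We maintain a map $h$ on values such that every tuple in the given execution is the $h$-image of a tuple in the same relation of the new one. When the given execution takes a tuple, the new one takes a preimage of it, and all other tuples keep their preimages. When the given execution chooses $a$ for $*$, the new one chooses a new value, which $h$ maps to $a$.

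So the case can complete iff the machine accepts. The theorem follows, because the classes $\mathbf F_\alpha$ are closed under complement. ∎

## C Proof of the Membership Results

Fix a local, bulk-free DAB of width $k\ge2$ and a separated property. Let $n$ be twice the number of conjuncts of the property.

### C.1 Comparing Snapshots

Call a catalog instance *rich* if every infinite type is uncountable and, for each id type, every choice of defined attribute values is shared by uncountably many identifiers. By acyclicity, every finite instance extends to a rich one: treat each type after those it refers to. Runs are preserved by this extension, since guards are existential. Conversely, a finite run uses only a finite part of the catalog. It therefore suffices to bound shortest runs over a fixed rich instance.

Write $\langle Z\rangle$ for the substructure generated by $Z$ and the constants, and let $K=\langle\emptyset\rangle$. By acyclicity, $\langle Z\rangle$ is finite when $Z$ is.

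**Lemma 4.** *Let $\theta:U\to V$ be an isomorphism between finite substructures, let $\vec c$ be a tuple of values, and let $Z$ be a countable set. Then $\theta$ extends to an isomorphism $\langle U,\vec d\rangle\to\langle V,\vec c\rangle$ that maps some tuple $\vec d$ to $\vec c$, and such that $\langle U,\vec d\rangle\setminus U$ is disjoint from $Z$.*

*Proof.* List the elements of $\langle V,\vec c\rangle\setminus V$ so that each comes after its attribute values. Each of them is defined and has an infinite type. By richness, it can be given an unused preimage outside $Z$ whose attribute values are the preimages of its own. ∎

**Colours and supports.** The *colour* of a record $t$ consists of its relation (or the mark "case") and the isomorphism type of $(\langle t\rangle,t)$. Its *support* lists the elements of $\langle t\rangle\setminus K$ without repetition, in order of first occurrence along a fixed enumeration of the paths. A support has length at most $k$, and a record is determined by its colour and support. The number $r$ of colours is elementary in $N$.

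From now on we also allow countably infinite snapshots. Let $\mathrm{dist}(C)\in\mathbb N\cup\{\infty\}$ be the length of a shortest run from $C$ to the property.

Write $C\preceq D$ if there is a partial map $h$ on values such that each $t\in C$ has a *preimage* $\hat t\in D$. By this we mean a record of the same colour whose support is mapped by $h$, entry by entry, to that of $t$. Distinct records have distinct preimages. We extend $h$ by the identity on $K$. It then restricts to an isomorphism $\langle\hat t\rangle\to\langle t\rangle$ for each $t$, although it need not be injective overall. Note that $C\subseteq D$ implies $C\preceq D$.

**Lemma 5.** *(a) If $C\preceq D$, then $\mathrm{dist}(D)\le\mathrm{dist}(C)$.*

*(b) If $\mathrm{dist}(C)=\ell<\infty$, then $\mathrm{dist}(X)\le\ell$ for some $X\subseteq C$ with $|X|\le n+2\ell$.*

*Proof.* (a) We may assume that $h$ is defined only on $K$ and on the supports of $D$. We match each step $C\to C'$ by a step $D\to D'$ with $C'\preceq D'$. A creation is matched by a creation, and $h$ maps the new identifier of $D'$ to that of $C'$. Otherwise, let $t$ be the record of the acting case.

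For an (Insert) rule, use Lemma 4 to lift the values of $\vec z$ over $\langle\hat t\rangle$, avoiding the supports of $D$, and extend $h$ accordingly. Then $\hat t$ can fire the rule. Its new case record and its inserted tuple $\hat u$ are preimages of the new case record and the inserted tuple $u$ of $C'$. If $\hat u$ replaces a preimage $\hat s$, then $\hat s$ and $\hat u$ agree on the key. Applying $h$, so do $s$ and $u$, and hence $s$ is replaced too. Thus every record of $C'$ has a preimage in $D'$.

For a (Retrieve) rule that reads $s$, lift $\vec z'$ over $\langle\hat t\rangle$, and separately lift $\vec z$ over $\langle\hat s\rangle$, again avoiding the supports of $D$. Extend $h$ by the second lifting. Then $\hat t$ can fire the rule on $\hat s$. All new values of the case variables come from the second lifting, and the identifier is either a constant or has a type of its own. So the new case record of $D'$ is a preimage of that of $C'$. Moreover, $\hat s$ is deleted only if $s$ is.

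The same liftings show that $D$ satisfies the property if $C$ does.

(b) We use induction on $\ell$. The property is witnessed by at most $n$ records. Now let $C\to C'$ be the first step of a shortest run, and let $X'\subseteq C'$ be given by the induction hypothesis. Let $X$ consist of $X'\cap C$ and the at most two records read by the step. The same step leads from $X$ to a superset of $X'$, and (a) applies. ∎

### C.2 Patterns and Sunflowers

A *pattern* is a colour together with a list of values and stars, of the length of the supports of that colour. Its *instances* are obtained by replacing zero or more stars by values. We view a record as a pattern without stars, and say that it *matches* the patterns of which it is an instance.

Let $\pi$ have at least one star. A *sunflower* for $\pi$ in $C$ is a set of records of $C$ that match $\pi$ and whose sets of values at the starred positions are pairwise disjoint. Relative to $C$, a pattern is

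- *infinite* if it has an infinite sunflower;
- *covered* if it is an instance of an infinite pattern;
- a *generator* if it is infinite and is not an instance of another infinite pattern.

Every covered pattern is an instance of a generator.

We consider only snapshots with finitely many infinite patterns. Let $v_s(C)$ be the number of generators with exactly $s$ stars, and let
$$\rho_s(C)=(v_k(C),v_{k-1}(C),\dots,v_s(C))\qquad(1\le s\le k+1).$$
These tuples are compared lexicographically, and $\rho_{k+1}$ is the empty tuple.

Since snapshots satisfy the keys and the DAB is bulk-free, a step adds and removes only finitely many records. Hence *the infinite patterns, and all $\rho_s$, are constant along a run*.

A snapshot is *$L$-bounded* if its distance is at most $L$ or is $\infty$. Below, $L$ is always at least $L_0=\max(k,r,n,3)$, and $m(L)=L^{6L}$.

**Lemma 6.** *Let $1\le s\le k$. Suppose that an uncovered pattern $\pi$ with at least $s$ stars has a sunflower of size $L^3$ in $C$. If all snapshots $D$ with $\rho_s(D)>\rho_s(C)$ are $L$-bounded, then so is $C$.*

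*Proof.* Take two records $a,b$ of the sunflower. The fixed points of the isomorphism $\langle a\rangle\to\langle b\rangle$ that maps $a$ to $b$ form a substructure $U$. It consists of $K$ and the values in $\pi$. Applying Lemma 4 repeatedly to the identity on $U$, we obtain an infinite sunflower for $\pi$ whose starred values do not occur in the supports of $C$. Let $C^+$ be $C$ together with these new records.

The records $a$ and $b$ differ on their key, so some key entry of $a$ is a starred value. Hence each new record has a new key, and $C^+$ is a snapshot.

An infinite sunflower of $C^+$ either has infinitely many records in $C$ or contains two new records. In the second case its pattern is $\pi$, because two records of a sunflower agree exactly at the unstarred positions. So the infinite patterns of $C^+$ are those of $C$ and $\pi$. The pattern $\pi$ is a new generator, since it was uncovered. Every generator of $C$ with at least as many stars as $\pi$ remains a generator. Therefore $\rho_s(C^+)>\rho_s(C)$.

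Assume that $\mathrm{dist}(C)$ is finite. Then so is $\mathrm{dist}(C^+)$, and thus $\mathrm{dist}(C^+)\le L$. By Lemma 5(b), there is $X\subseteq C^+$ with $\mathrm{dist}(X)\le L$ and $k|X|\le k(n+2L)\le L^3$.

We show that $X\preceq C$. Let $h$ be the identity on the values of $\pi$ and on the supports of $X\cap C$. At most $k|X\cap C|$ records of the given sunflower have one of these values at a starred position. So at least $|X\setminus C|$ records do not. Assign a different one to each record of $X\setminus C$, and extend $h$ on its starred values to make it a preimage. Lemma 5(a) now gives $\mathrm{dist}(C)\le L$. ∎

**Lemma 7.** *Let $1\le s\le k$. Suppose that no uncovered pattern with more than $s$ stars has a sunflower of size $L^3$ in $C$. Then there is a set $\Pi$ of at most $m(L)$ patterns such that:*

1. *every uncovered record of $C$ matches an uncovered pattern of $\Pi$ with at most $s$ stars;*
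2. *every generator with at least $s$ stars belongs to $\Pi$.*

*Proof.* Start with the $r$ patterns that contain no values. Whenever $\Pi$ contains an uncovered pattern $\pi$ with more than $s$ stars, choose a maximal sunflower for it, and let $H_\pi$ be the set of its starred values. Add to $\Pi$ the *children* of $\pi$, obtained by replacing one star by an element of $H_\pi$. There are fewer than $k^2L^3$ children, and the depth is less than $k$. So $|\Pi|\le r(k^2L^3)^k\le m(L)$.

By maximality, every record of $C$ that matches $\pi$ has a value of $H_\pi$ at a starred position, and so matches a child of $\pi$. A pattern matched by an uncovered record is itself uncovered. This gives (1).

For (2), let $\sigma$ be a generator with at least $s$ stars. Among the patterns of $\Pi$ that have $\sigma$ as an instance, choose $\pi$ with the fewest stars. Suppose that $\pi\ne\sigma$. Then $\pi$ has more than $s$ stars, and it is uncovered because $\sigma$ is a generator. Some record in an infinite sunflower for $\sigma$ has no value of the finite set $H_\pi$ at the starred positions of $\sigma$. It must then have such a value at a position that is starred in $\pi$ but not in $\sigma$. So $\sigma$ is an instance of a child of $\pi$, a contradiction. ∎

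We use the two lemmas together as follows.

> **(∗)** Let $1\le s\le k$, and suppose that all snapshots with $\rho_{s+1}>u$ are $L$-bounded. Then every snapshot with $\rho_{s+1}=u$ that is not $L$-bounded satisfies the hypothesis of Lemma 7, and so has $v_s\le m(L)$. Consequently, all snapshots with $\rho_s>(u,m(L))$ are $L$-bounded.

For $s<k$ this follows from Lemma 6. For $s=k$ the hypothesis of Lemma 7 is vacuous.

### C.3 Bounding the Length of Runs

The next lemma handles the last coordinate $v_1$ at an elementary cost. This is what makes the final bound match Theorem 2.

**Lemma 8.** *There is a monotone elementary function $g$ with $g(L)\ge L$, independent of the DAB and of $k$, such that the following holds. If all snapshots with $\rho_2>u$ are $L$-bounded, then all snapshots with $\rho_2\ge u$ are $g(L)$-bounded.*

*Proof.* Suppose that all snapshots with $\rho_1>(u,j)$ are $M$-bounded, where $M\ge L$. By (∗), this holds for $j=m(L)$ and $M=L$. We derive a bound for the snapshots with $\rho_1=(u,j)$.

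Let $C$ be such a snapshot with $M<\mathrm{dist}(C)<\infty$. By (∗), Lemma 7 applies with $s=1$ and yields a set $\Pi$. Call the values in $\Pi$ *named*, and number them. The *profile* of an unnamed value $a$ is the set of uncovered one-star patterns of $\Pi$ that become a record of $C$ when the star is replaced by $a$. A *description* of $C$ consists of the following data, with named values replaced by their numbers:

1. the set $\Pi$, with marks on the generators and on the uncovered patterns;
2. the records of $C$ whose supports contain only named values;
3. for each nonempty profile, the number of unnamed values that have it.

The records that match a one-star pattern always form a sunflower. So Lemma 6, applied with $s=1$ and $M$ in place of $L$, shows that each number in (3) is less than $M^3$. The number of choices for (1) and (2) is bounded by an elementary function $E(L)$. Thus there are at most $E(L)\cdot M^{3\cdot2^{m(L)}}$ descriptions.

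We claim that two such snapshots $C,D$ with the same description have the same distance. Let $X\subseteq C$ be finite. Let $h$ map the named values of $D$ to those of $C$ according to their numbers. On the unnamed values with nonempty profiles, let $h$ be a bijection that preserves profiles. The domain of $h$ is finite. By Lemma 7(1), every uncovered record of $X$ now has a preimage in $D$.

Each covered record $t\in X$ matches a generator of $C$, which belongs to $\Pi$ by Lemma 7(2). The corresponding pattern has an infinite sunflower in $D$. Choose a record of it whose starred values are outside the current domain of $h$, and extend $h$ to make it a preimage of $t$. Doing this for each such $t$ gives $X\preceq D$. By Lemma 5, $\mathrm{dist}(D)\le\mathrm{dist}(C)$, and the claim follows by symmetry.

The snapshots on a shortest run have the same $\rho_1$ and pairwise different distances. Those with distance greater than $M$ therefore have pairwise different descriptions. It follows that
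$$\mathrm{dist}(C)\le M+E(L)\cdot M^{3\cdot2^{m(L)}}\le M^{E'(L)}$$
for a monotone elementary function $E'$. The exponent does not depend on $M$. Repeating the argument for $j=m(L),\dots,0$ proves the lemma with $g(L)=L^{E'(L)^{m(L)+1}}$. ∎

*Proof of Theorem 3.* Call a set of snapshots *$x$-good* if there is $L\ge L_0$ with $m(L)\le x$ such that all its members are $L$-bounded. Define
$$g_2(x)=m(g(x)),\qquad g_{s+1}(x)=g_s^{x+1}(x).$$
We claim that, for $2\le s\le k+1$ and every $u$, if the set of snapshots with $\rho_s>u$ is $x$-good, then the set of those with $\rho_s\ge u$ is $g_s(x)$-good.

For $s=2$ this is Lemma 8. Assume the claim for some $s\le k$, and let the set with $\rho_{s+1}>u$ be $x$-good. By (∗), the set with $\rho_s>(u,x)$ is $x$-good. Apply the claim for $s$ to $(u,x),(u,x-1),\dots,(u,0)$ in turn. It follows that the set with $\rho_{s+1}\ge u$ is $g_s^{x+1}(x)$-good, as required.

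For $s=k+1$, no snapshot has $\rho_s$ greater than the empty tuple. Hence every finite distance is at most $g_{k+1}(m(L_0))$.

It remains to compare $g_s$ with $F_s$. Since $g_2$ is elementary, there is an absolute constant $c\geq 1$ with $g_2(x)\le F_2^c(x)$ for $x\geq 1$. From $F_2(y)=2^{y+1}(y+1)-1$ we get $2c\,F_2(y)\le F_2(2cy)$ for $y\ge1$. So, for $x\ge1$,
$$2c\,g_3(x)\le F_2^{c(x+1)}(2cx)\le F_3(2cx).$$
By induction on $s\geq 3$,
$$2c\,g_{s+1}(x)\le F_s^{x+1}(2cx)\le F_{s+1}(2cx).$$
Every finite distance is thus at most $F_{k+1}(2c\,m(L_0))$. We may take $k$ to be the least admissible width, which is at most exponential in $N$. Then $L_0$ is elementary in $N$, and the stated bound follows.

To decide unsafety, guess a run of at most this length together with the finite part of the catalog that it uses, and check it. This takes nondeterministic time elementary in the bound. By Section 3.1, safety is in $\mathbf F_{k+1}$ for fixed $k\ge2$, and in $\mathbf F_\omega$ in general. ∎

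### C.4 Multiset Insertion

*Proof of Proposition 1.* With multiset insertion, a step reads at most two records, produces at most two, and affects no other record. By the liftings in the proof of Lemma 5(a), the colours that a step can produce depend only on the colours that it reads. Likewise, the truth of the property depends only on the number of records of each colour, and is monotone in these numbers.

Unsafety is therefore a coverability question for a Petri net with one place per colour. The net depends on the rich catalog only through the isomorphism type of $K$. There are elementarily many such types, and each net can be computed in elementary time by enumerating the finite structures generated by the variables of a rule. Coverability is decidable in exponential space [13]. ∎
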